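\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cn}{\mathcal{C}^{(n)}}
\newcommand{\Dn}{\mathcal{D}^{(n)}}
\newcommand{\MI}{\Delta_{\mathrm{MI}}^{(n)}}
\newcommand{\pe}{p_{\mathrm{e}}^{(n)}}
\newcommand{\Fu}{F_{\mathrm{u}}}
\newcommand{\FH}{F_{\mathrm{H}}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\MLeq}[1]{\stackrel{\mathrm{(#1)}}{\leq}}
\newcommand{\MGeq}[1]{\stackrel{\mathrm{(#1)}}{\geq}}
\newcommand{\runin}[1]{\smallskip\noindent\underline{\textit{#1:}}\ }
\newcommand{\qend}{\hfill\IEEEQED}

\begin{document}

\title{The Optimal Secrecy Exponent of Source Encryption for
Full-Support Sources and All but Countably Many Key Distributions}
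\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study source encryption in the framework of Oohama and Santoso.
A memoryless source $X$ is encrypted deterministically with a
memoryless, possibly biased key $K$, and leakage is measured by mutual
information. For sources with full support, we determine the whole
trade-off among the rate $R$, the error exponent and the secrecy
exponent, provided that some key letter has a transcendental
probability. This condition excludes only countably many key
distributions. The converse holds for every key distribution. For the
excluded ones it is tight for secrecy exponents up to an explicit
threshold, and an example shows that some restriction is necessary.
The optimal exponent depends on the source as well as on the key. If
$H(X)<H(K)$, it is positive even when no decoding error is allowed.
Our optimal ciphers depend on the two distributions. We also give a
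universal cipher that has the rate and error exponent of Oohama and
Santoso and strictly exceeds their secrecy exponent whenever
$H(X)<\min\{R,H(K)\}$. Finally, we settle the case $H(X)=H(K)$ left
open by their coding theorem. In that case the strong converse fails
exactly when the key is uniform on its support and the source is not.
\end{abstract}

\section{Introduction}

A sender who compresses and encrypts a source wants a short
ciphertext, a small error probability and a small leakage. The
information-theoretic study of this problem began with
Shannon~\cite{Shannon}. It was extended to correlated sources and to
lossy coding by Yamamoto~\cite{Yam1,Yam2}.

In this paper we work in the framework of Oohama and Santoso~\cite{OS},
in which the key is a memoryless sequence that need not be uniform.
They proved that the optimal rate under constant bounds on error and
leakage is $H(X)$ if $H(X)<H(K)$, and that no rate suffices if
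$H(X)>H(K)$. For $H(X)<R<H(K)$ they constructed a universal cipher of
rate $R$ whose error probability and leakage decay with exponents at
least $E(R|p_X)$ and $F(R|p_K)$. They gave no converse for the secrecy
exponent, and they did not decide the case $H(X)=H(K)$.

The cipher of \cite{OS} hashes the key to a nearly uniform string and
uses that string as a one-time pad. Hayashi's bound on universal
hashing~\cite{Hay11} gives this method an exponent $\FH(R)$, recalled
in Section~\ref{sec:main}. For the extraction step by itself, the
optimal exponent in variational distance is known above a critical
rate~\cite{Hay13}. Regula and Cheng~\cite{RC} recently found the exact
trace-distance exponent of strongly $4$-universal hashing at all
rates. Bounds on extraction do not involve the plaintext distribution,
and they give no converse for general ciphers. For error-free
variable-length codes, the secrecy exponent
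$\min\{E(R|p_X),F(R|p_K)\}$ was attained in \cite{OSv}. On the
converse side, Ho, Chan, Grant and Uduwerelle~\cite{Ho} showed that
with zero error and zero leakage, no key and no ciphertext can have a
probability above the reciprocal of the number of messages.

We determine the optimal secrecy exponent at every rate and every
positive error exponent, for sources with full support and for key
distributions with a transcendental entry (Theorem~\ref{th:region}).
The converse is a quantitative form of the two conditions of
\cite{Ho}, which turn out to compete: a very likely key can be hidden
only by very likely ciphertexts, and such ciphertexts themselves leak.
The matching cipher adds a variable-length key to the message and cuts
the sum at a stopping time. Transcendence is used only to round key
probabilities to powers of two. Without it, we prove the same
characterization for secrecy exponents up to an explicit threshold.

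The optimal cipher uses $p_X$ and $p_K$. We therefore also give a
universal cipher, whose exponent is at least $\FH(R)$ and is strictly
larger than $F(R|p_K)$ when $H(X)<\min\{R,H(K)\}$
(Theorem~\ref{th:univ}). Lastly, we complete the coding theorem of
\cite{OS} at $H(X)=H(K)$ (Theorem~\ref{th:boundary}).

\section{Source Encryption Framework}

\subsection{Preliminaries}

\runin{Source and Key}
Let $\cX$ be a finite set with $|\cX|\geq2$. The source sequence
$\bm X$ and the key $\bm K$ are independent elements of $\cX^n$ with
distributions $p:=p_X^n$ and $q:=p_K^n$. Logarithms are to base $2$,
$[y]^+:=\max\{y,0\}$, and $h_2$ is the binary entropy function. The
\emph{exponent} of a nonnegative sequence $y_n$ is
$\liminf_{n\to\infty}(-1/n)\log y_n$.

\runin{Types}
Let $P_{\bm x}$ be the type of $\bm x$ and $T^n(P)$ the set of
sequences of type $P$. Set $J:=(n+1)^{|\cX|}$ and
$\gamma_n:=(1/n)\log J$. We use the following standard
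facts~\cite{CK}. There are at most $J$ types, and each type $P$
satisfies
\[
J^{-1}2^{nH(P)}\leq|T^n(P)|\leq2^{nH(P)},\qquad
J^{-1}2^{-nD(P\|p_X)}\leq p(T^n(P))\leq2^{-nD(P\|p_X)}.
\]
The same bounds hold for the key. A key of type $Q$ has probability
$2^{-n\ell(Q)}$, where
\[
\ell(Q):=H(Q)+D(Q\|p_K)=-\sum_{k}Q(k)\log p_K(k).
\]
We write $Q\ll p_K$ if $Q$ vanishes outside the support of $p_K$.

\subsection{Basic System Description}\label{sec:system}

A cipher consists of maps $\Phi_{\bm k}:\cX^n\to\Cn$ and
$\Psi_{\bm k}:\Cn\to\cX^n$ for each $\bm k\in\cX^n$. The adversary
sees $C:=\Phi_{\bm K}(\bm X)$, and the receiver outputs
$\Psi_{\bm K}(C)$. As in \cite{OS}, every cipher must satisfy the
following.

\textbf{Condition:} There is a source code $(\phi,\psi)$ such that
$\Psi_{\bm k}\circ\Phi_{\bm k}=\psi\circ\phi$ for all $\bm k$.

Let $\Dn:=\{\bm x:\psi(\phi(\bm x))=\bm x\}$. Let $W_{\bm x}$ be the
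distribution of $\Phi_{\bm K}(\bm x)$, and let $\nu$ be that of $C$.
Every $\Phi_{\bm k}$ is injective on $\Dn$. Averaging over the key
gives the bound of \cite[Lemma~1]{OS}:
\begin{equation}\label{eq:BvN}
\sum_{\bm x\in\Dn}W_{\bm x}(c)\leq1\qquad\text{for all }c\in\Cn.
\end{equation}

\runin{Index Codes}
List $\cX^n$ in order of nondecreasing $H(P_{\bm x})$, and let
$\iota(\bm x)\in\{0,1,\ldots\}$ be the position of $\bm x$. The
\emph{index code of size $M$} has $\phi(\bm x)=\iota(\bm x)$ if
$\iota(\bm x)<M$ and $\phi(\bm x)=0$ otherwise, with
$\psi=\iota^{-1}$. We write $V:=\phi(\bm X)$. To define a cipher
satisfying the Condition, it suffices to give an injection
$\{0,\ldots,M-1\}\to\Cn$ for each key.

\section{Problem Set Up and Main Results}\label{sec:main}

\subsection{Problem Set Up}

\runin{Reliability and Security Criteria}
The error probability and the leakage of a cipher are
\[
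\pe:=\Pr\{\bm X\notin\Dn\},\qquad
\MI:=I(\bm X;C)=\sum_{\bm x}p(\bm x)D(W_{\bm x}\|\nu).
\]
The rate of a sequence of ciphers is
$\limsup_{n\to\infty}(1/n)\log|\Cn|$.

\begin{definition}
Let $a\in(0,\infty]$ and $f\in(0,\infty)$. The triple $(R,a,f)$ is
\emph{admissible} if there is a sequence of ciphers of rate at most
$R$ for which $\pe$ has exponent at least $a$ and $\MI$ has exponent
at least $f$.
\end{definition}

\begin{definition}[From \cite{OS}]
For $\varepsilon\in(0,1)$ and $\delta\in(0,\infty)$, let
$R_{\inf}(\varepsilon,\delta)$ be the infimum of the rates of
sequences with $\pe\leq\varepsilon$ and $\MI\leq\delta$ for all large
$n$. It is $+\infty$ if there is no such sequence.
\end{definition}

\subsection{Main Results}

The exponents of \cite{OS} and \cite{Hay11} are, with the
distributions suppressed,
\begin{align*}
E(R)&:=\min_{P:H(P)\geq R}D(P\|p_X),\qquad
F(R):=\min_{Q}\bigl\{D(Q\|p_K)+[H(Q)-R]^+\bigr\},\\
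\FH(R)&:=\max_{0\leq s\leq1}
\Bigl\{-\log\sum_kp_K(k)^{1+s}-sR\Bigr\}.
\end{align*}
An empty minimum is $+\infty$. Both $F$ and $\FH$ vanish for
$R\geq H(K)$. The function $E$ is defined on the whole real line. It
is convex, nondecreasing and lower semicontinuous, and it vanishes
exactly on $(-\infty,H(X)]$. If $p_X$ has full support, $E$ is
uniformly continuous on $(-\infty,\log|\cX|]$ and strictly increasing
on $[H(X),\log|\cX|]$. Since
$\iota(\bm x)<J2^{nH(P_{\bm x})}$, every real $y$ satisfies
\begin{equation}\label{eq:tail}
\Pr\{V\geq2^{ny}\}\leq\Pr\{\iota(\bm X)\geq2^{ny}\}
\leq J2^{-nE(y-\gamma_n)}.
\end{equation}

For $p_X$ with full support and $0<R\leq\log|\cX|$, define
\begin{align}
G(u)&:=\min_{Q:\ell(Q)\leq u}D(Q\|p_K),\notag\\
S(u)&:=\sup_{\mu\geq0}\,
\min\bigl\{E(u)+\mu,\ G(u)+E(u-\mu)\bigr\},\label{eq:S}\\
F^*(R)&:=\inf_{0\leq u<R}S(u).\notag
\end{align}
The function $G$ is nonincreasing and is positive exactly for
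$u<H(K)$. Clearly $S(u)\leq G(u)+E(u)$.

The formula (\ref{eq:S}) can be read as follows. Keys of probability
at least $2^{-nu}$ occur with exponent $G(u)$. Suppose that
$2^{n(u-\mu)}$ ciphertexts of probability $2^{-nu}$ are provided to
hide them. Most messages with index far above $2^{nu}$ reach these
ciphertexts too rarely, which gives the first term. Under one of the
likely keys, most messages with index far above $2^{n(u-\mu)}$ find no
room among them, which gives the second term.

We also set
\[
\rho(a):=\max_{P:D(P\|p_X)\leq a}H(P),\qquad
L(r):=\max_{Q\ll p_K:\,H(Q)\geq r}\ell(Q)\quad\text{for }r\leq H(K).
\]
Thus $\rho(a)$ is the largest $r\leq\log|\cX|$ with $E(r)\leq a$. The
function $L$ is nonincreasing and satisfies $L\geq H(K)$. Our main
results concern the inequalities
\begin{equation}\label{eq:region}
R\geq\rho(a),\qquad f\leq F^*(\rho(a)).
\end{equation}

\begin{theorem}[Direct Coding Theorem]\label{th:direct}
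Let $p_X$ have full support, let $(R,a,f)$ satisfy (\ref{eq:region}),
and set $\rho_0:=\rho(\min\{a,f\})$. Then $\rho_0\leq H(K)$. The
triple is admissible if at least one of the following holds:
\begin{itemize}
\item[(T)] $p_K(k)$ is a transcendental number for some $k\in\cX$;
\item[(L)] $f\leq2[L(\rho_0)-\rho_0]$.
\end{itemize}
For $a=\infty$ the ciphers can be chosen with $\pe=0$.
\end{theorem}

\begin{theorem}[Converse Coding Theorem]\label{th:conv}
Let $p_X$ have full support and let $p_K$ be arbitrary. Every
admissible triple satisfies (\ref{eq:region}).
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}. Since $L(r)-r$
is decreasing, they combine to give the following.

\begin{theorem}\label{th:region}
Let $p_X$ have full support. If $p_K$ satisfies (T), then $(R,a,f)$ is
admissible if and only if (\ref{eq:region}) holds. For an arbitrary
$p_K$, the same equivalence holds for all triples with
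$f\leq2[L(H(K))-H(K)]$.
\end{theorem}

Condition (T) fails for only countably many $p_K$. For a source with
full support and a key satisfying (T), we obtain three consequences.
\begin{itemize}
\item[1.] For $H(X)<R\leq\log|\cX|$, the supremum of the secrecy
exponents at rate $R$ and error exponent $E(R)$ is exactly $F^*(R)$.
\item[2.] This supremum is infinite if $R\leq-\log\max_kp_K(k)$,
because then $G(u)=\infty$ for all $u<R$.
\item[3.] The optimal secrecy exponent of error-free ciphers is
$F^*(\log|\cX|)$.
\end{itemize}
The next example shows that Theorem~\ref{th:direct} would be false if
neither (T) nor (L) were required.

\begin{example}\label{ex:rational}
Let $\cX=\{0,1\}$, let $p_K=(2/3,1/3)$, and let $p_X$ have full
support with $H(X)<\log(3/2)$. Then $F^*(\rho(a))=\infty$ for small
$a>0$. The integer $3^nq(\bm k)$ is odd only for the key
$\bm1=1\cdots1$. Hence $3^nW_{\bm x}(c)$ is an integer that is odd
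only for $c=\Phi_{\bm1}(\bm x)$. Distinct $\bm x,\bm x'\in\Dn$
therefore satisfy $\|W_{\bm x}-W_{\bm x'}\|_1\geq2\cdot3^{-n}$. So
$\|W_{\bm x}-\nu\|_1\geq3^{-n}$ for all but at most one
$\bm x\in\Dn$. Pinsker's inequality gives
$\MI\geq\frac12(1-\pe-\max_{\bm x}p(\bm x))9^{-n}$, and every
admissible triple has $f\leq2\log3$.
\end{example}

We turn to ciphers that do not depend on the distributions. For
arbitrary $(p_X,p_K)$, define
\[
\Fu(R):=\min_{Q:H(Q)\leq R}
\bigl\{D(Q\|p_K)+[\ell(Q)-R]^++E(H(Q))\bigr\}.
\]

\begin{theorem}[Universal Coding Theorem]\label{th:univ}
For each $R>0$ there is one sequence of ciphers of rate at most $R$
such that, for every $(p_X,p_K)$, we have $\pe\leq J2^{-nE(R)}$ and
$\MI$ has exponent at least $\Fu(R)$.
\end{theorem}

\begin{property}\label{per:compare}
We always have $\Fu(R)\geq\FH(R)$. If $H(X)<\min\{R,H(K)\}$, then
$\Fu(R)>F(R)\geq0$.
\end{property}

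Theorem~\ref{th:univ} is proved in Section~\ref{sec:univ}, and
Property~\ref{per:compare} in Appendix~\ref{app:compare}. For $p_X$
with full support and $H(X)<R\leq\log|\cX|$, Theorems~\ref{th:conv}
and~\ref{th:univ} give $F^*(R)\geq\Fu(R)$. If $H(X)<H(K)$, both
exponents therefore stay positive at rates $R\geq H(K)$, where $F$ and
$\FH$ vanish.

\begin{example}
Let $p_X=(0.9,0.1)$, $p_K=(2/3,1/3)$ and $R=0.8$. Numerically,
\[
F(R)\approx0.028,\qquad\FH(R)\approx0.049,\qquad
\Fu(R)\approx0.126,\qquad F^*(R)\approx0.144.
\]
Here $2[L(H(K))-H(K)]=2/3$, so $F^*(R)$ is the optimal exponent
although $p_K$ is rational.
\end{example}

Our last result treats the case not covered by \cite{OS}. Call a
distribution \emph{flat} if it is uniform on its support.

\begin{theorem}\label{th:boundary}
Let $H(X)=H(K)$, $\varepsilon\in(0,1)$ and $\delta\in(0,\infty)$. Then
\[
R_{\inf}(\varepsilon,\delta)=
\begin{cases}
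H(X)&\text{if $p_K$ and $p_X$ are flat},\\
H(X)&\text{if $p_K$ is flat and $\varepsilon\geq1/2$},\\
+\infty&\text{otherwise}.
\end{cases}
\]
\end{theorem}

The proof is in Section~\ref{sec:boundary}. Together with \cite{OS},
it shows that $R_{\inf}(\varepsilon,\delta)$ depends on
$(\varepsilon,\delta)$ exactly when $H(X)=H(K)$, $p_K$ is flat and
$p_X$ is not.

\section{Proofs of Theorems \ref{th:direct} and \ref{th:conv}}
\label{sec:proofs}

We derive the two theorems from three propositions, which are proved
in Sections~\ref{sec:props} and~\ref{sec:convprop}.

\subsection{Proof of Theorem \ref{th:direct}}

Suppose that $\rho_0>H(K)$. Then $H(K)<\rho(a)$, so
$0<f\leq S(H(K))\leq E(H(K))$. Since $E$ is strictly increasing where
it is positive, $\rho(f)\leq H(K)$. This contradicts
$\rho_0\leq\rho(f)$. Hence $\rho_0\leq H(K)$.

From now on assume (T) or (L). If $\rho_0=\log|\cX|$, then $p_K$ is
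uniform on $\cX$ and both conditions fail. Hence
$\rho_0<\log|\cX|$, and continuity gives
\begin{equation}\label{eq:Erho}
E(\rho_0)=\min\{a,f\}.
\end{equation}

\runin{Choices of Parameters}
Fix $r\in(0,\rho_0)$ and $f'\in(0,f)$, and set $m:=\lceil nr\rceil$.
We use the index code of size
\[
M:=\begin{cases}
2^m&\text{if }a\leq f,\\
|\{\bm x:H(P_{\bm x})\leq\rho(a)\}|&\text{if }a>f.
\end{cases}
\]

\runin{Rounding of the Key}
We first group the keys into bins whose probabilities are nearly
powers of two.

\begin{proposition}\label{pos:round}
For all large $n$, the keys can be partitioned into bins, each with a
\emph{length} $j\in\{1,\ldots,m\}$, so that the following holds with
$\theta=4\cdot2^{-nf/2}$. If $N_j$ is the number of bins of length
$j$, then
\begin{gather}
\sum_{j=1}^mN_j2^{-j}=1,\qquad
|2^jq(B)-1|\leq\theta\ \text{ for each bin $B$ of length $j$},
\label{eq:bins}\\
N_j2^{-j}\leq4J2^{-nG((j+2)/n)}\quad\text{for }j<m.\label{eq:Nj}
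\end{gather}
\end{proposition}

\runin{Encryption Scheme}
Let $\Lambda:=\{j<m:N_j>0\}$ and $t(y):=\Pr\{V\geq2^y\}$.

\begin{proposition}\label{pos:cipher}
Let a partition of the keys satisfy (\ref{eq:bins}) with
$\theta\leq1$. Let $s_j\in\{0,\ldots,j\}$, $j\in\Lambda$, satisfy
$\sum_{j\in\Lambda}N_j2^{-s_j}\leq1$. Then there is a cipher for the
index code such that $|\Cn|\leq2^m+M$ and
\[
\MI\leq2\theta^2+h_2(\pi)+\pi\log|\Cn|,
\]
where $\pi\in[0,1]$ satisfies
\begin{equation}\label{eq:pi}
\pi\leq t(m)+2\sum_{j\in\Lambda}
\bigl[2^{s_j-j}\,t(j)+N_j2^{-j}\,t(s_j)\bigr].
\end{equation}
\end{proposition}

We apply this to the partition of Proposition~\ref{pos:round}. For
$j\in\Lambda$ set
\[
u_j:=\frac{j+2}{n},\qquad\mu_j:=[f'-E(u_j)]^+,\qquad
s_j:=j-\lfloor n\mu_j\rfloor.
\]
For large $n$, all $u_j$ are at most $r':=(r+\rho_0)/2$. Since
$r'<\min\{\rho(a),H(K)\}$, we have $S(u_j)\geq f$ and
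$G(u_j)\geq G(r')>0$. From $G(u_j)+E(u_j)\geq S(u_j)$ we get
\[
G(u_j)-\mu_j\geq c_0:=\min\{G(r'),f-f'\}>0.
\]
By (\ref{eq:Nj}), $\sum_{j\in\Lambda}N_j2^{-s_j}\leq4mJ2^{-nc_0}\leq1$
for large $n$. This also forces $s_j\geq0$, so
Proposition~\ref{pos:cipher} applies.

\runin{Rate and Reliability Analysis}
We have $r<\rho(a)$ and $M\leq\max\{2^m,J2^{n\rho(a)}\}$, so the rate
is at most $\rho(a)\leq R$. If $a\leq f$, then $\pe$ has exponent at
least $E(r)$ by (\ref{eq:tail}). If $a>f$, every type $P$ outside
$\Dn$ has $D(P\|p_X)>a$, so $\pe\leq J2^{-na}$. For $a=\infty$ we have
$\Dn=\cX^n$.

\runin{Security Analysis}
Since $S(u_j)>f'$, some $\mu\geq0$ satisfies both $E(u_j)+\mu>f'$ and
$G(u_j)+E(u_j-\mu)>f'$. The first inequality gives $\mu\geq\mu_j$.
Hence
\[
E(u_j)+\mu_j\geq f',\qquad G(u_j)+E(u_j-\mu_j)\geq f'.
\]
By (\ref{eq:tail}), (\ref{eq:Nj}) and the uniform continuity of $E$,
we have, uniformly in $j\in\Lambda$,
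\begin{align*}
2^{s_j-j}\,t(j)&\leq2^{-n[\mu_j+E(u_j)]+o(n)}\leq2^{-nf'+o(n)},\\
N_j2^{-j}\,t(s_j)&\leq2^{-n[G(u_j)+E(u_j-\mu_j)]+o(n)}
\leq2^{-nf'+o(n)}.
\end{align*}
The term $t(m)$ has exponent at least $E(r)$, and it is zero if
$a\leq f$. Moreover $\theta^2=16\cdot2^{-nf}$ and $\log|\Cn|=O(n)$.
Thus $\MI$ has exponent at least $f'$ if $a\leq f$, and at least
$\min\{f',E(r)\}$ if $a>f$.

Now let $f'\uparrow f$ and $r\uparrow\rho_0$. By (\ref{eq:Erho}), in
both cases our lower bounds on the two exponents tend to $a$ and $f$.
A diagonal sequence of these ciphers shows that $(R,a,f)$ is
admissible. \qend

\subsection{Proof of Theorem \ref{th:conv}}

\begin{proposition}\label{pos:conv}
For any cipher, let $\mathcal A,\mathcal B\subseteq\Dn$ be nonempty
sets, on each of which $p$ is constant. Let
$\kappa:=\Pr\{q(\bm K)\geq16/|\mathcal A|\}$. Then
\[
\MI\geq\min\left\{\frac{p(\mathcal A)\,|\mathcal B|}{2|\mathcal A|},\
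\frac{p(\mathcal B)\,\kappa}{8}\right\}.
\]
\end{proposition}

Let $(R,a,f)$ be admissible. Suppose that $D(P\|p_X)<a$ and that $P_n$
are types tending to $P$. Then $\pe/p(T^n(P_n))\to0$, so
\begin{equation}\label{eq:half}
|\Dn\cap T^n(P_n)|\geq\tfrac12|T^n(P_n)|\quad\text{for large }n.
\end{equation}
Since $|\Cn|\geq|\Dn|$, we get $R\geq H(P)$. Every $P$ with
$D(P\|p_X)\leq a$ is a limit of distributions with divergence less
than $a$. Hence $R\geq\rho(a)$.

It remains to show that $f\leq S(u)$ for $0\leq u<\rho(a)$. We may
assume $G(u)<\infty$, since otherwise $S(u)=\infty$. Let $P$ and $P'$
have divergence less than $a$ from $p_X$, with $H(P)>u$. Take types
$P_n\to P$ and $P_n'\to P'$, and set
$\mathcal A=\Dn\cap T^n(P_n)$ and $\mathcal B=\Dn\cap T^n(P'_n)$.

Let $Q$ attain $G(u)$, and let $Q_n\ll p_K$ be types tending to $Q$.
Then $\ell(Q_n)\to\ell(Q)<H(P)$. By (\ref{eq:half}), each key of type
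$Q_n$ has probability at least $16/|\mathcal A|$ for large $n$. Hence
$\kappa\geq2^{-nG(u)-o(n)}$. Proposition~\ref{pos:conv} and
(\ref{eq:half}) now give
\begin{equation}\label{eq:fmax}
f\leq\max\bigl\{D(P\|p_X)+H(P)-H(P'),\ D(P'\|p_X)+G(u)\bigr\}.
\end{equation}

If $u<H(X)$, take $P=P'=p_X$. This gives $f\leq G(u)=S(u)$.

Now let $u\geq H(X)$. The two terms in (\ref{eq:S}) are continuous in
$\mu$. The first increases to infinity. The second is nonincreasing
and is at least as large as the first at $\mu=0$. So some $\mu\geq0$
satisfies
\[
E(u)+\mu=G(u)+E(u-\mu)=S(u).
\]
Take $v\in(u,\rho(a))$. Let $P$ attain $E(v)$ and let $P'$ attain
$E(u-\mu)$. Strict monotonicity of $E$ gives $H(P)=v$ and
$E(u-\mu)\leq E(v)<a$. Since $H(P')\geq u-\mu$, (\ref{eq:fmax}) yields
\[
f\leq\max\{E(v)+v-u+\mu,\ S(u)\}.
\]
Letting $v\downarrow u$ gives $f\leq S(u)$. \qend

\section{Proofs of Propositions \ref{pos:round} and \ref{pos:cipher}}
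\label{sec:props}

\subsection{Proof of Proposition \ref{pos:round}}

Greedy filling of bins is the usual method for extracting uniform
random numbers~\cite{VV,Han,Hay13}. To make it more accurate, we
reserve for each bin a small set of keys for a final adjustment. Set
\[
\eta:=\frac{\rho_0-r}{5},\qquad\lambda:=r+\frac f2,\qquad
\omega:=2^{-n[H(K)-\eta]}.
\]

\begin{lemma}\label{lem:reserve}
Assume (T) or (L). For large $n$ there are $2^m$ disjoint sets of
keys, called \emph{reserves}, such that each reserve $\mathcal S$ has
the following properties.
\begin{itemize}
\item[a)] $q(\mathcal S)\leq2^{-m-4}$, and $q(\bm k)\leq\omega$ for
all $\bm k\in\mathcal S$.
\item[b)] For every $y\in[0,\omega]$, some subset of $\mathcal S$ has
probability within $2^{-n\lambda}$ of $\frac12q(\mathcal S)+y$.
\end{itemize}
\end{lemma}

The lemma is proved in Appendix~\ref{app:reserve}. Take $n$ so large
that $\omega$ and $2^{-n\lambda}$ are at most $2^{-m-4}$. By the law
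of large numbers, the keys with $q(\bm k)>\omega$ have total
probability $o(1)$. We call $2^{-j}$ the \emph{capacity} of a bin of
length $j$, and the probability of its current contents its
\emph{load}.

\runin{Creating the Bins}
Put each key with $q(\bm k)>2^{-m-2}$ into a bin of its own, of
capacity $2^{-j}\in[2q(\bm k),4q(\bm k))$. These capacities sum to
$o(1)$, and their lengths satisfy $1\leq j\leq m$. Add empty bins of
length $m$ until the total capacity is $1$. There are at most $2^m$
bins. For $j<m$ we have
\[
N_j2^{-j}\leq4\Pr\{q(\bm K)\geq2^{-j-2}\}\leq4J2^{-nG((j+2)/n)},
\]
which is (\ref{eq:Nj}).

Next take the keys with $\omega<q(\bm k)\leq2^{-m-2}$ one at a time.
Put each into an added bin that is at most a quarter full. Such a bin
exists, because the added bins have total capacity $1-o(1)$ and these
keys have total probability $o(1)$. Every bin is now at most half
full. Number the bins, and set aside a reserve $\mathcal S_i$ for bin
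$i$. The remaining keys form the \emph{pool}. Each of them has
probability at most $\omega$.

\runin{Filling the Bins}
We fill all bins except the last, in order. During stage $i$, the
\emph{deficit} is the total capacity of bins $1,\ldots,i$ minus their
total load. We show by induction that each stage can end with a
deficit of absolute value at most $2^{-n\lambda}$.

Stage $i$ begins by putting the unused keys of $\mathcal S_{i-1}$ into
bin $i$, where $\mathcal S_0:=\emptyset$. The deficit is then at least
\[
2^{-m}\left(\tfrac12-\tfrac1{16}-\tfrac1{16}\right)
>\tfrac12q(\mathcal S_i)+\omega.
\]
Add pool keys to bin $i$ until the deficit is at most
$\frac12q(\mathcal S_i)+\omega$. At that moment it is at least
$\frac12q(\mathcal S_i)$. By Lemma~\ref{lem:reserve}~b), adding a
subset of $\mathcal S_i$ brings it within $2^{-n\lambda}$ of zero.

We check that the pool does not run out. Let $\Sigma\geq2^{-m}$ be the
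total capacity of the bins after bin $i$. While the deficit is
positive, the keys outside bins $1,\ldots,i$ have total probability
greater than $\Sigma$. Of this, $\mathcal S_i$ accounts for at most
$\Sigma/16$, the later reserves for at most $\Sigma/16$, and the loads
of the later bins for at most $\Sigma/2$. So the pool is not empty.

Finally, put all remaining keys into the last bin, which makes the
deficit zero. The capacity of a bin minus its load is the difference
of two consecutive final deficits. Its absolute value is therefore at
most $2\cdot2^{-n\lambda}$. Since
$2^{m+1}2^{-n\lambda}\leq4\cdot2^{-nf/2}$, we obtain (\ref{eq:bins}).
\qend

\subsection{Proof of Proposition \ref{pos:cipher}}

For a binary string $z$, let $z^j$ denote its first $j$ bits and $|z|$
its length.

\runin{Key Words}
By Kraft's inequality, there is a prefix-free family of binary strings
that assigns a string of length $s_j$ to each bin of length
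$j\in\Lambda$. Append $j-s_j$ zeros to that string to obtain the
\emph{word} of the bin. These words are again prefix-free. By
(\ref{eq:bins}), exactly $N_m$ strings of length $m$ extend none of
them. Use those strings as the words of the bins of length $m$. Every
string in $\{0,1\}^m$ now extends exactly one word. Let $w(\bm k)$ be
the word of the bin containing $\bm k$.

\runin{Stopping Rule}
For $z\in\{0,1\}^m$, let $\tau(z)$ be the least $j\in\Lambda$ such that
$z_l=0$ for all $s_j<l\leq j$. Set $\tau(z)=m$ if there is no such
$j$. Whether $\tau(z)\leq j$, and the value of $\tau(z)$ in that case,
depend only on $z^j$.

\runin{Encryption}
Let $b(i)\in\{0,1\}^m$ consist of the $m$ lowest binary digits of $i$,
with the least significant digit first. Given a key with word $w$ and
an index $i<M$, extend $w$ arbitrarily to $\bar w\in\{0,1\}^m$. Set
$z:=\bar w\oplus b(i)$, where $\oplus$ is bitwise addition modulo $2$.
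The ciphertext is
\[
\begin{cases}
z^{\tau(z)}&\text{if }\tau(z)\leq|w|\text{ and }i<2^{\tau(z)},\\
(*,i)&\text{otherwise}.
\end{cases}
\]
It does not depend on the extension $\bar w$. In the first case,
adding the corresponding prefix of $w$ returns the lowest $\tau(z)$
digits of $i$, and these determine $i$. So the map is injective in $i$
for every key, and $|\Cn|\leq2^m+M$.

\runin{Leakage}
For the analysis, let $U\in\{0,1\}^m$ be $w(\bm K)$ extended by
independent fair bits. Then $U$ is independent of $\bm X$, and
$|2^m\Pr\{U=z\}-1|\leq\theta$ for all $z$. Set $Z:=U\oplus b(V)$,
$C^\circ:=Z^{\tau(Z)}$ and $\pi:=\Pr\{C\neq C^\circ\}$. Fano's
inequality gives
\begin{equation}\label{eq:fano}
I(\bm X;C)\leq I(\bm X;C^\circ)+H(C|C^\circ)
\leq I(\bm X;C^\circ)+h_2(\pi)+\pi\log|\Cn|.
\end{equation}
Moreover,
\[
I(\bm X;C^\circ)\leq I(\bm X;Z)\MLeq{a}m-H(U)
\MLeq{b}\log(1+\theta^2)\leq2\theta^2.
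\]
Step (a) uses $H(Z|\bm X)=H(U)$. Step (b) is the bound
$D\leq\log(1+\chi^2)$ for the distribution of $U$ relative to the
uniform one.

If $C\neq C^\circ$, then $V\geq2^{\tau(Z)}$ or
$\tau(Z)>|w(\bm K)|$. Given $V$, each value of $Z$ has probability at
most $2\cdot2^{-m}$. Hence
$\Pr\{\tau(Z)=j\mid V\}\leq2\cdot2^{s_j-j}$ for $j\in\Lambda$, and
\[
\Pr\{V\geq2^{\tau(Z)}\}\leq t(m)+2\sum_{j\in\Lambda}2^{s_j-j}\,t(j).
\]
The event $\tau(Z)>|w(\bm K)|$ requires $|w(\bm K)|=j$ for some
$j\in\Lambda$. If in addition $V<2^{s_j}$, then both $U$ and $b(V)$
vanish in positions $s_j+1,\ldots,j$, so $\tau(Z)\leq j$. By the
independence of $\bm K$ and $V$,
\[
\Pr\{\tau(Z)>|w(\bm K)|\}\leq2\sum_{j\in\Lambda}N_j2^{-j}\,t(s_j).
\]
Adding the two bounds gives (\ref{eq:pi}). \qend

\section{Proof of Proposition \ref{pos:conv}}\label{sec:convprop}

We use the standard bound
\begin{equation}\label{eq:hel}
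D(W\|\nu)\geq\sum_c\bigl(\sqrt{W(c)}-\sqrt{\nu(c)}\bigr)^2.
\end{equation}
Set $N:=|\mathcal A|$ and $\mathcal H:=\{c:\nu(c)\geq4/N\}$. Let
$\overline W:=N^{-1}\sum_{\bm x\in\mathcal A}W_{\bm x}$. By
(\ref{eq:BvN}), $\overline W(c)\leq1/N$ for all $c$. Hence
\begin{equation}\label{eq:many}
\MI\MGeq{a}p(\mathcal A)\,D(\overline W\|\nu)
\MGeq{b}p(\mathcal A)\,\frac{|\mathcal H|}{N}.
\end{equation}
Step (a) holds because divergence is convex and $p$ is constant on
$\mathcal A$. Step (b) is (\ref{eq:hel}) restricted to $\mathcal H$.

Next let $\mathcal K:=\{\bm k:q(\bm k)\geq16/N\}$. Suppose that
$c=\Phi_{\bm k}(\bm x)\notin\mathcal H$ for some $\bm k\in\mathcal K$.
Then $W_{\bm x}(c)\geq16/N>4\nu(c)$, so $c$ contributes at least
$W_{\bm x}(c)/4$ to the sum in (\ref{eq:hel}). Summing over these $c$
gives
\[
D(W_{\bm x}\|\nu)\geq\frac14\sum_{\bm k\in\mathcal K}
q(\bm k)\,\mathbf 1\{\Phi_{\bm k}(\bm x)\notin\mathcal H\}.
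\]
Each $\Phi_{\bm k}$ is injective on $\mathcal B$, so it maps at most
$|\mathcal H|$ elements of $\mathcal B$ into $\mathcal H$. Multiplying
by $p(\bm x)$ and summing over $\mathcal B$, we obtain
\begin{equation}\label{eq:few}
\MI\geq\frac{p(\mathcal B)\,\kappa}{4}
\left(1-\frac{|\mathcal H|}{|\mathcal B|}\right).
\end{equation}
The proposition follows from (\ref{eq:many}) if
$|\mathcal H|\geq|\mathcal B|/2$, and from (\ref{eq:few}) otherwise.
\qend

\section{Proofs of Theorems \ref{th:univ} and \ref{th:boundary}}

\subsection{Proof of Theorem \ref{th:univ}}\label{sec:univ}

As in Elias's extractor~\cite{Elias}, we use the fact that the key is
uniform on each type class.

\runin{Encryption Scheme}
Take the index code of size
$M:=|\{\bm x:H(P_{\bm x})\leq R\}|\leq J2^{nR}$. Then
$\pe\leq J2^{-nE(R)}$. Divide the keys into blocks. A type class with
fewer than $M$ elements is a single block. Every other type class is
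cut into one block with size in $[M,3M)$ and blocks of size $2M$. If
the key is element $j\in\{0,\ldots,s-1\}$ of a block of size $s$,
encrypt the index $i<M$ as
\[
\begin{cases}
(s,\ (i+j)\bmod s)&\text{if }s\geq M,\\
(2M,\ (i+j)\bmod s)&\text{if }i<s<M,\\
(2M,\ M+((i+j)\bmod M))&\text{if }s\leq i.
\end{cases}
\]
This map is injective in $i$. The first coordinate takes at most $J+1$
values, so $|\Cn|\leq3M(J+1)$ and the rate is at most $R$.

\runin{Security Analysis}
Let $W_i$ be the distribution of $C$ given $V=i$. A block of size
$s>i$ contributes equally to $W_i$ and $W_0$. Hence
\begin{equation}\label{eq:diff}
W_i-W_0=\sum_{Q\ll p_K:\,|T^n(Q)|\leq i}\sigma_{Q,i},
\end{equation}
where $\sigma_{Q,i}$ has $2|T^n(Q)|$ nonzero entries. These entries
have absolute value $2^{-n\ell(Q)}$ and lie on ciphertexts with first
coordinate $2M$. Every type that occurs in (\ref{eq:diff}) satisfies
$H(Q)\leq R+2\gamma_n$. By (\ref{eq:tail}),
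\begin{equation}\label{eq:VT}
\Pr\{V\geq|T^n(Q)|\}\leq J2^{-nE(H(Q)-2\gamma_n)}.
\end{equation}

First let $R<H(K)$. At most $3MJ=2^{nR+o(n)}$ keys lie outside blocks
of size $2M$, and their total probability tends to zero. So for large
$n$ we have $W_0(c)\geq1/(4M)$ for every $c$ with first coordinate
$2M$. For $x\in[0,1]$ and $y\in[1/(4M),1]$,
\[
x\ln\frac xy-x+y\leq
\min\left\{|x-y|\ln(4M),\ \frac{(x-y)^2}{y}\right\}
\leq4\ln(4M)\,\zeta(x-y),
\]
where $\zeta(z):=\min\{|z|,Mz^2\}$. For a sum of at most $J$ terms we
have $\zeta(\sum_lz_l)\leq J^2\sum_l\zeta(z_l)$. Therefore
\begin{align*}
\MI&\leq\sum_i\Pr\{V=i\}D(W_i\|W_0)\\
&\MLeq{a}2^{o(n)}\sum_Q\Pr\{V\geq|T^n(Q)|\}\,q(T^n(Q))
\min\{1,M2^{-n\ell(Q)}\}\\
&\MLeq{b}2^{o(n)}\max_{Q:H(Q)\leq R+2\gamma_n}
2^{-n\{D(Q\|p_K)+[\ell(Q)-R]^++E(H(Q)-2\gamma_n)\}}.
\end{align*}
Step (a) uses (\ref{eq:diff}) and the two bounds involving $\zeta$.
Step (b) uses (\ref{eq:VT}). By compactness and lower semicontinuity,
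the last expression has exponent at least $\Fu(R)$.

Now let $R\geq H(K)$. Given $\bm X$, couple $C$ maximally with a
variable $C^\circ$ of conditional distribution $W_0$. Then
$I(\bm X;C^\circ)=0$, and (\ref{eq:diff}) gives
\[
\Pr\{C\neq C^\circ\}\leq\sum_Q\Pr\{V\geq|T^n(Q)|\}\,q(T^n(Q)).
\]
By (\ref{eq:fano}), (\ref{eq:VT}) and lower semicontinuity, $\MI$ has
exponent at least $\min_Q\{D(Q\|p_K)+E(H(Q))\}$. This minimum is at
least $\Fu(R)$ provided that, for each $Q$, some $Q'$ satisfies
\[
D(Q'\|p_K)\leq D(Q\|p_K),\qquad H(Q')\leq H(Q),\qquad
\ell(Q')\leq H(K).
\]
Indeed, such a $Q'$ has $H(Q')\leq\ell(Q')\leq R$. If
$\ell(Q)\leq H(K)$, take $Q'=Q$. If $H(Q)\geq H(K)$, take $Q'=p_K$.
Otherwise consider the segment from $p_K$ to the point mass at a most
likely letter of $p_K$. On it we have $\ell\leq H(K)<\ell(Q)$, and we
take for $Q'$ a point of the segment with entropy $H(Q)$. \qend

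\subsection{Proof of Theorem \ref{th:boundary}}\label{sec:boundary}

We use a bound in the style of the information spectrum
method~\cite{Han}.

\begin{lemma}\label{lem:spec}
Every cipher satisfies
\[
\MI\geq\Ex\left[\mathbf 1\{\bm X\in\Dn\}
\left[\log\frac{q(\bm K)}{p(\bm X)}\right]^+\right]-2.
\]
\end{lemma}

\textit{Proof:}
Set $Z:=\log[W_{\bm X}(C)/\nu(C)]$ and
$Y:=\mathbf 1\{\bm X\in\Dn\}\,\nu(C)/p(\bm X)$. Then $\Ex Z=\MI$ and
$\Ex2^{-Z}\leq1$. Injectivity on $\Dn$ gives $\Ex Y\leq1$. Since
$W_{\bm X}(C)\geq q(\bm K)$, we have
$\log[q(\bm K)/p(\bm X)]\leq Z+\log Y$ when $\bm X\in\Dn$. The
expectation in the lemma is therefore at most
$\Ex Z+\Ex[-Z]^++\Ex[\log Y]^+$. Each of the last two terms is at most
$1$, because $[\log y]^+\leq y$. \qend

Write $H:=H(X)=H(K)$, $A_n:=-\log p(\bm X)-nH$ and
$B_n:=-\log q(\bm K)-nH$. These are independent centered sums of
i.i.d.\ bounded variables, and $\log[q(\bm K)/p(\bm X)]=A_n-B_n$. Each
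sum has zero variance exactly when the corresponding distribution is
flat.

\runin{Converse Part}
Let $\pe\leq\varepsilon$. Suppose that $p_K$ is not flat. By
Chebyshev's inequality, there is a constant $c$ with
$\Pr\{\bm X\in\Dn,A_n\geq-c\sqrt n\}\geq(1-\varepsilon)/2$. By the
central limit theorem, $\Pr\{B_n\leq-(c+1)\sqrt n\}$ has a positive
limit. Lemma~\ref{lem:spec} gives $\MI=\Omega(\sqrt n)$.

Suppose next that $p_K$ is flat, $p_X$ is not, and $\varepsilon<1/2$.
Then $B_n=0$. For small $c>0$, the central limit theorem keeps
$\Pr\{\bm X\in\Dn,A_n\geq c\sqrt n\}$ away from zero. Again
$\MI=\Omega(\sqrt n)$. So $R_{\inf}(\varepsilon,\delta)=+\infty$ in
these two cases. In all cases $R_{\inf}(\varepsilon,\delta)\geq H$, by
$|\Cn|\geq|\Dn|$ and the strong converse for source coding.

\runin{Direct Part}
Let $p_K$ be flat, so that $\bm K$ is uniform on $2^{nH}$ values. It
suffices to find a set $\Dn$ with $|\Dn|\leq2^{nH}$ and
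$p(\Dn)\geq1-\varepsilon$. Number its elements, give all other source
sequences the number $0$, and add the number of the key modulo
$2^{nH}$. Keys of probability zero are numbered arbitrarily. This
cipher has rate $H$ and zero leakage.

If $p_X$ is flat, take for $\Dn$ the support of $p$. Otherwise let
$\varepsilon\geq1/2$. By the Berry--Esseen theorem, the distribution
function of $A_n$ is uniformly within $O(n^{-1/2})$ of that of a
centered normal variable with the same variance. So there is a
constant $c$ with $\Pr\{A_n\leq c\}\geq1/2$ for large $n$. Also,
$A_n$ lies in any given unit interval with probability $O(n^{-1/2})$,
uniformly over intervals. Let $\Dn$ be the set on which $A_n\leq c$.
Then
\[
|\Dn|=2^{nH}\,\Ex\bigl[2^{A_n}\mathbf 1\{A_n\leq c\}\bigr]
\leq2^{nH}\,O(n^{-1/2})\sum_{l\geq0}2^{c-l},
\]
which is at most $2^{nH}$ for large $n$. \qend

\section{Conclusions}

For sources with full support and all but countably many key
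distributions, we have determined the admissible triples of rate,
error exponent and secrecy exponent in the framework of \cite{OS}. We
have also raised the universal secrecy exponent of \cite{OS} when
$H(X)<\min\{R,H(K)\}$, and found $R_{\inf}(\varepsilon,\delta)$ when
$H(X)=H(K)$. Two questions are not settled here. The first is the
optimal exponent when all key probabilities are algebraic and (L)
fails; by Example~\ref{ex:rational} it can be smaller than $F^*$. The
second is how much of the gap between $\Fu$ and $F^*$ a universal
cipher can close.

\begin{thebibliography}{99}

\bibitem{Shannon}
C.~E. Shannon, ``Communication theory of secrecy systems,''
\emph{Bell Syst. Tech. J.}, vol.~28, no.~4, pp. 656--715, 1949.

\bibitem{Yam1}
H.~Yamamoto, ``Coding theorems for Shannon's cipher system with
correlated source outputs, and common information,''
\emph{IEEE Trans. Inf. Theory}, vol.~40, no.~1, pp. 85--95, 1994.

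\bibitem{Yam2}
H.~Yamamoto, ``Rate-distortion theory for the Shannon cipher system,''
\emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, pp. 827--835, 1997.

\bibitem{OS}
Y.~Oohama and B.~Santoso, ``A framework of secure source coding using
mutual information security criterion: Universal coding, strong
converse theorem,'' arXiv:2605.04720, 2026.

\bibitem{Hay11}
M.~Hayashi, ``Exponential decreasing rate of leaked information in
universal random privacy amplification,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, pp. 3989--4001, 2011.

\bibitem{Hay13}
M.~Hayashi, ``Tight exponential analysis of universally composable
privacy amplification and its applications,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp. 7728--7746, 2013.

\bibitem{RC}
B.~Regula and H.-C. Cheng, ``Sharp one-shot bounds and optimal
exponents of universal randomness extraction,'' arXiv:2611.33270, 2026.

\bibitem{OSv}
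Y.~Oohama and B.~Santoso, ``A framework of variable-length source
encryption using mutual information security criterion: Universal
coding, strong converse theorem,'' arXiv:2605.06802, 2026.

\bibitem{Ho}
S.-W. Ho, T.~H. Chan, A.~Grant, and C.~Uduwerelle, ``Error free
perfect secrecy systems,'' arXiv:1207.1860, 2012.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge
University Press, 2011.

\bibitem{VV}
S.~Vembu and S.~Verd\'u, ``Generating random bits from an arbitrary
source: Fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
no.~5, pp. 1322--1332, 1995.

\bibitem{Han}
T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}.
Springer, 2003.

\bibitem{Elias}
P.~Elias, ``The efficient construction of an unbiased random
sequence,'' \emph{Ann. Math. Statist.}, vol.~43, no.~3, pp. 865--870,
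1972.

\bibitem{Bug}
Y.~Bugeaud, \emph{Approximation by Algebraic Numbers}. Cambridge
University Press, 2004.

\end{thebibliography}

\appendices

\section{Proof of Property \ref{per:compare}}\label{app:compare}

For any $Q\ll p_K$ and $s\in[0,1]$, the log-sum inequality gives
\[
D(Q\|p_K)+[\ell(Q)-R]^+\geq
\sum_kQ(k)\log\frac{Q(k)}{p_K(k)^{1+s}}-sR
\geq-\log\sum_kp_K(k)^{1+s}-sR.
\]
Hence $\Fu(R)\geq\FH(R)$.

Now let $H(X)<\min\{R,H(K)\}$. Taking a point mass in the support of
$p_K$ shows that $\Fu(R)$ is finite. Let $Q$ attain it. If
$H(Q)>H(X)$, then $E(H(Q))>0$, so $\Fu(R)>D(Q\|p_K)\geq F(R)$.
Otherwise $H(Q)<R$ and $Q\neq p_K$. Moving $Q$ slightly toward $p_K$
keeps its entropy below $R$ and strictly lowers its divergence. Hence
$F(R)<D(Q\|p_K)\leq\Fu(R)$. \qend

\section{Proof of Lemma \ref{lem:reserve}}\label{app:reserve}

Set $A:=\lceil2^{3n\eta}\rceil$. We will find a list of $O(n)$ types
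$Q_0,Q_1,\ldots\ll p_K$ with the following properties for large $n$,
where $q_j:=2^{-n\ell(Q_j)}$.
\begin{itemize}
\item[i)] $H(Q_j)\geq\rho_0-\eta$ and $q_j\leq2^{-nH(K)+o(n)}$,
uniformly in $j$.
\item[ii)] Every $y\in[0,\omega]$ is within $2^{-n\lambda}$ of a sum
$\sum_jc_jq_j$ with integers $c_j$ such that $\sum_j|c_j|\leq A$.
\end{itemize}

Given such a list, let each reserve consist of $2A$ keys of each
distinct type in the list. There are enough keys for $2^m$ disjoint
reserves, since $2A\cdot2^m=2^{n(\rho_0-2\eta)+o(n)}$ and each type
class has at least $J^{-1}2^{n(\rho_0-\eta)}$ elements. By i) and
$H(K)\geq\rho_0$, we have $q_j\leq\omega$ and
$q(\mathcal S)\leq2^{-n(r+2\eta)+o(n)}$. This gives a). Choosing $A$
keys of each type gives a subset of probability
$\frac12q(\mathcal S)$. Changing these counts by the integers $c_j$ of
ii) keeps them in $[0,2A]$, which gives b).

In both constructions below $Q_0\to p_K$, so that
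$q_0=2^{-nH(K)+o(n)}$ and $\omega/q_0=2^{n\eta+o(n)}$.

\runin{The List under (L)}
Let $Q$ attain $L(\rho_0)$. On the segment from $p_K$ to $Q$, the
entropy is at least $\rho_0$ by concavity, and $\ell\geq H(K)$ by
linearity. Round the points $(1-i/n)p_K+(i/n)Q$, $0\leq i\leq n$, to
types on the support of $p_K$. Join successive ones by $O(1)$ changes
of a single letter within that support. This gives a list
$Q_0,\ldots,Q_h$ with $h=O(n)$ that stays within $O(1/n)$ of the
segment, so i) holds. The ratios $q_{j-1}/q_j$ are at most a constant
$\Gamma$.

Expand $y$ greedily in $q_0,\ldots,q_h$, in this order, so that the
remainder after step $j$ lies in $[0,q_j)$. Then
$0\leq c_0\leq\omega/q_0$ and $0\leq c_j\leq\Gamma$ for $j\geq1$, so
$\sum_j|c_j|\leq A$. The final remainder is less than
$q_h=2^{-nL(\rho_0)+o(n)}$. Condition (L) gives
$\lambda<\rho_0+f/2\leq L(\rho_0)$, so ii) holds.

\runin{The List under (T)}
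The key probabilities sum to $1$. If all ratios of the positive ones
were algebraic, the probabilities themselves would be algebraic. So
there are letters $k,k'$ for which
$\alpha:=p_K(k')/p_K(k)\in(0,1)$ is transcendental. For
$0\leq j\leq\xi n$, obtain $Q_j$ from $Q_0$ by replacing $j$
occurrences of $k$ with $k'$. Fix $\xi\in(0,\eta]$ so small that for
large $n$ these types exist and have entropy at least $H(K)-\eta$.
Then $q_j=q_0\alpha^j$, and i) holds.

We next use Dirichlet's classical box argument for small values of
integer polynomials (see \cite{Bug}). Fix an integer $d\geq3$ with
$d>2\lambda/\xi$. There are $2^{d(d+1)}$ polynomials of degree at most
$d$ with coefficients in $\{0,\ldots,2^d-1\}$. Their values at $\alpha$
lie in $[0,(d+1)2^d]$, and they are distinct because $\alpha$ is
transcendental. The difference of two with the closest values is an
integer polynomial $g$ such that
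\[
\deg g\leq d,\qquad\|g\|_1\leq(d+1)2^d\leq4^d,\qquad
0<\beta:=g(\alpha)\leq2(d+1)2^{-d^2}\leq2^{-d^2/2}.
\]
Here $\|\cdot\|_1$ is the sum of the absolute values of the
coefficients, which is submultiplicative. Neither $g$ nor $\beta$
depends on $n$.

Let $h:=\lfloor\xi n/d\rfloor$. A greedy expansion gives nonnegative
integers $e_0\leq\omega/q_0$ and $e_1,\ldots,e_h\leq1/\beta$ with
\[
0\leq\frac y{q_0}-\sum_{i=0}^he_i\beta^i<\beta^h.
\]
Let $c_j$ be the coefficients of the integer polynomial
$\sum_{i=0}^he_ig^i$. Its degree is at most $dh\leq\xi n$, and for
large $n$,
\[
\sum_j|c_j|\leq\frac\omega{q_0}+\frac h\beta\,4^{dh}
\leq2^{2n\eta+o(n)}\leq A.
\]
Finally, $\sum_jc_jq_j=q_0\sum_ie_i\beta^i$ differs from $y$ by at
most $\beta^h\leq2^{-n\xi d/2+d^2/2}$. By the choice of $d$, this is
at most $2^{-n\lambda}$ for large $n$. So ii) holds. \qend

\end{document}
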